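# Worst-Case Horizons for Learning-Rate Transfer across LoRA Initialization Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

When both LoRA factors start at a large amplitude $a$, a rescaled learning rate is known to transfer between amplitudes over a fixed number of steps $T$. The known error bound is exponential in $T$ and is informative only for $T=O(\log a)$. We determine whether it can be improved for smooth convex minibatch losses and constant learning rates. For small-step SGD with nonnegative training losses and a Lipschitz evaluation loss, it can. The worst-case excess loss is $\Theta(T^{3/2}/a^2)$ for $2\le T\le c_0a^2$, so transfer lasts until $T\asymp a^{4/3}$. For idealized Adam and LoRA-Muon under an adversarial cyclic minibatch order, it cannot, even when the average loss is $\frac12\|W-W^*\|_F^2$. We construct problems whose loss curves agree across amplitudes for order $\log a$ steps and then approximate any prescribed nonnegative continuous function of amplitude and learning rate on a compact window. Runs at the source amplitude and nearly full-length pilots can leave the best target learning rate undetermined. Transfer also fails at logarithmic horizons on an open set of problems that does not depend on $a$.

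## 1 Introduction

LoRA (Hu et al., 2022) trains a product of two low-rank factors, and the size of their initialization changes what a given learning rate does. Anonymous (2027) separate this effect from the choice of initial directions. They multiply both factors by an amplitude $a$ and propose the rule $\eta\propto a^{-(1+p)}$, where $p=1$ for SGD, $p=0$ for Adam, and $p=-1$ for LoRA-Muon. Their Theorem 3, which we call the *fixed-horizon theorem*, justifies the rule. For idealized optimizers with nondegenerate denominators, the normalized loss curve is within $O_T(a^{-2})$ of a limit. Its proof multiplies one-step Lipschitz constants, so the hidden constant is exponential in $T$. The accompanying experiments use 1,563 steps, which makes the dependence on $T$ the main quantity to improve.

We show that the possible improvement depends on the optimizer (Table 1). Convexity makes the dependence polynomial for SGD. For Adam and LoRA-Muon, gradient noise can slow one factor while the other moves. Alternating between the factors then amplifies the $O(a^{-2})$ cross term until it decides the best learning rate. Our contributions are as follows:

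- **SGD.** For smooth convex nonnegative losses, small steps, and a Lipschitz evaluation loss, we prove matching bounds of order $T^{3/2}/a^2$ for $2\le T\le c_0a^2$.
- **Arbitrary loss surfaces.** For idealized Adam and LoRA-Muon, twelve strongly convex minibatch losses in a chosen cyclic order can approximate any nonnegative continuous loss surface on a compact window after $O(\log a)$ steps. This also gives a lower bound for pilot-based tuning.
- **Failure on an open set.** For the same optimizers and kind of order, transfer has constant excess loss at logarithmic horizons on an open set of problems.

Table 1: Worst-case transfer horizons on smooth convex problems.

| Optimizer | $p$ | Previous guarantee | This paper |
|---|---|---|---|
| SGD | $1$ | $\log a$ | $a^{4/3}$, tight |
| Adam | $0$ | $\log a$ | $\log a$ cannot be improved |
| LoRA-Muon | $-1$ | $\log a$ | $\log a$ cannot be improved |

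## 2 Preliminaries: The Amplitude Family

### 2.1 Displacement Coordinates and Optimizers

We consider one $d\times d$ layer with LoRA scale $1$ and translate the pretrained weight to $0$. Let $\bar B_0\in\mathbb R^{d\times r}$ consist of the first $r$ coordinate vectors, and let $\bar A_0=\bar B_0^\top$. Training starts from $(B_0,A_0)=(a\bar B_0,a\bar A_0)$. The weight is $W=BA-B_0A_0$, and the learning rate is the constant $\eta=\zeta a^{-(1+p)}$. Matrix norms are Frobenius norms, except that linear maps carry the operator norm.

Following Anonymous (2027, Lemma B.6), set

$$h=a^{-2},\qquad \theta=(\beta,\alpha)=a(B-B_0,\,A-A_0),\qquad \tilde B=\bar B_0+h\beta,\qquad \tilde A=\bar A_0+h\alpha .$$

Write $J\theta=\beta\bar A_0+\bar B_0\alpha$. With minibatch loss $\ell_k$ and $G=\nabla\ell_k(W)$, one step is exactly

$$W=J\theta+h\beta\alpha,\qquad g=(G\tilde A^\top,\tilde B^\top G),\qquad \theta^+=\theta-\zeta\psi. \tag{1}$$

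SGD uses $\psi=g$. The other optimizers use buffers $m^+=b_1m+(1-b_1)g$ and, for Adam, $v^+=b_2v+(1-b_2)g\odot g$. The buffers start at zero, and $b_1,b_2\in[0,1)$ are fixed. Adam (Kingma & Ba, 2015) uses the bias-corrected entrywise ratio $\psi=\hat m^+/\sqrt{\hat v^+}$, and we assume $(b_1,b_2)\ne(0,0)$. LoRA-Muon (Cesista et al., 2026) uses

$$\psi_B=\tfrac12\operatorname{msign}(m_B^+S_A)S_A,\qquad \psi_A=\tfrac12S_B\operatorname{msign}(S_Bm_A^+),$$

where $S_A=(\tilde A\tilde A^\top)^{-1/2}$, $S_B=(\tilde B^\top\tilde B)^{-1/2}$, and $\operatorname{msign}$ is the polar factor. These versions are *idealized*: they have no stabilizer, weight decay, clipping, or rebalancing. Their *denominators* are the entries of $v^+$ for Adam, and the smallest singular values of $m_B^+,m_A^+,\tilde B,\tilde A$ for LoRA-Muon.

Setting $h=0$ gives the *tangent model*, which we label $a=\infty$. Let $\Phi_{a,T}(\zeta)$ be the evaluation loss after $T$ steps. On a search interval $I$, the *excess loss* of $\zeta$ at amplitude $b$ is $\Phi_{b,T}(\zeta)-\min_I\Phi_{b,T}$. The transfer rule reuses the same $\zeta$ at both amplitudes.

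Splitting after the first $r$ rows and columns writes a matrix as $\left[\begin{smallmatrix}C&R\\L&N\end{smallmatrix}\right]$. The initial tangent space is $T_0=\{N=0\}$. The two diagnostics of Anonymous (2027) are the departure ratio $\varepsilon=\|N\|^2/\|W\|^2$ and the budget utilization $\xi=a^{-2}\sum_{k<T}\|W_{k+1}-W_k\|$.

### 2.2 Problem Classes

A problem is *standard* if every $\ell_k$ is convex and nonnegative, has a $1$-Lipschitz gradient, and satisfies $\ell_k(0)\le1$, and if the evaluation loss is $1$-Lipschitz.

An *isotropic problem with period $K$* consists of twelve smooth, strongly convex losses $\ell_1^\pm,\dots,\ell_6^\pm$, with Hessians at most $6$ times the identity, whose average is

$$\mathcal L(W)=\tfrac12\|W-W^*\|^2 .$$

The evaluation loss is $\mathcal L$. Each epoch has $K$ steps, divided into six phases of equal even length. Phase $j$ alternates between $\ell_j^+$ and $\ell_j^-$.

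## 3 The Transfer Horizon of SGD

**Theorem 1** (Four-Thirds Law)**.** *Use SGD at any rank $r$, with $I=[0,1/24]$.*

*(a) For every standard problem and $1\le T\le a^2$,*

$$\sup_I|\Phi_{a,T}-\Phi_{\infty,T}|\le T^{3/2}/a^2 .$$

*Every minimizer of $\Phi_{a,T}$ therefore has excess loss at most $4T^{3/2}/a^2$ at every amplitude $b\ge a$.*

*(b) There is an absolute constant $c_0>0$ with the following property. Whenever $2\le T\le c_0a^2$, there is a standard problem with a single quadratic training loss on which every minimizer of $\Phi_{a,T}$ has excess loss at least $c_0T^{3/2}/a^2$ at amplitude $2a$.*

In the lower bound, the block $L$ travels a distance of order $\sqrt T$. A residual in the block $N$ then pushes $R$ at speed $\sqrt T/a^2$. The training loss does not depend on $R$, but the evaluation loss does. Appendix B.1 contains the proof.

## 4 The Transfer Horizon of Adam and LoRA-Muon

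Throughout this section, fix a rank $r\ge1$ and either idealized Adam or idealized LoRA-Muon. Constants may depend on these choices. In each result, $Z$ can be taken arbitrarily small.

### 4.1 Arbitrary Loss Surfaces

**Theorem 2** (Prescribed Loss Surface)**.** *Let $\kappa>1$ and $\delta\in(0,1)$, and let $\mathcal S:[1,\kappa]\times[1/\kappa,1]\to[0,\infty)$ be continuous. There are constants $d,K,Z,C_*$ and, for every large $a$, an isotropic problem with period $K$ such that the following hold. They are uniform over $c\in[1,\kappa]$, $\tau\in[1/\kappa,1]$, and positive multiples $T$ of $K$.*

*(a) If $T\le(1-\delta)C_*\log a$, then $\Phi_{ca,T}(\tau Z)-\Phi_{\infty,T}(\tau Z)\to0$ as $a\to\infty$.*

*(b) If $(1+\delta)C_*\log a\le T\le\sqrt a$, then*

$$|\Phi_{ca,T}(\tau Z)-\mathcal S(c,\tau)|\le\delta .$$

*(c) Along these runs, the weights are bounded and the denominators are bounded away from zero, independently of $a$ and $T$. Moreover, $\xi=O(T/a^2)$ and the final departure ratio is $\varepsilon=O(a^{-4})$.*

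*The problem depends on $a$ only through linear terms of size $O(a^{-2})$.*

For example, take any continuous $\tau^*:[1,\kappa]\to[1/\kappa,1]$, and let $\mathcal S$ vanish on its graph and rise quickly to $1$ away from it. The optimal normalized learning rate then follows $Z\tau^*(c)$ to any desired accuracy. It can increase, decrease, or oscillate with the amplitude. The attained loss is at most $\delta$, so widening the search cannot gain more than $\delta$. Part (c) shows that small budget utilization and small departure do not certify transfer.

The construction uses the fact that both optimizers divide by the size of recent gradients. Large zero-mean noise therefore nearly freezes one factor, and a convex loss can write a function of that factor into the other. Repeating this step amplifies the sign of the difference between the cross term and a fixed threshold. Several thresholds together measure $c$ (Appendices B.2–B.4).

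### 4.2 Pilot Runs

A short pilot at the target is a natural way to correct a transfer rule. The next result allows pilots that cover almost the entire horizon.

**Corollary 1** (Pilot Lower Bound)**.** *Fix $\delta\in(0,1/2)$ and an integer $q\ge0$. There are constants $K,Z,C_*$ and, for every large $a$, a finite family of isotropic problems with period $K$ and the following property. Let $I=[Z/2,Z]$, and let $T$ be the first multiple of $K$ above $(1+\delta)C_*\log a$.*

*A possibly randomized procedure accesses a uniformly random member of the family only through runs of at most $T$ steps with $\zeta\in I$. It sees all their weights, losses, and gradients. It may adaptively request:*

- *any number of runs at amplitude $a$;*
- *any number of runs at amplitude $2a$ with at most $(1-\delta)C_*\log a$ steps;*
- *$q$ further runs at amplitude $2a$.*

*With probability at least $1-\delta$, the value $\zeta\in I$ it returns has excess loss at least $1-2\delta$ at amplitude $2a$ and horizon $T$.*

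### 4.3 Failure on an Open Set

Theorem 2 uses exact symmetries and thresholds adapted to $a$. Neither is needed for transfer to fail.

**Theorem 3** (Robust Failure)**.** *Fix $\delta\in(0,1/8)$. There are an isotropic problem with period $K$, constants $Z$ and $C$, and a neighborhood of its twelve losses in the $C^2$ norm on a fixed ball with the following property. Let $I=[Z/2,Z]$. For every problem in the neighborhood, evaluated by $\mathcal L$, every large $a$, every $b\in[2a,\infty]$, and every multiple $T$ of $K$ with $C\log a\le T\le\sqrt a$,*

$$\min_I\Phi_{a,T}\le\delta,\qquad \min_I\Phi_{b,T}\le\delta,\qquad \min_I\max\{\Phi_{a,T},\Phi_{b,T}\}\ge\tfrac14 .$$

Each amplitude can be tuned to nearly zero loss, but transfer in either direction costs at least $1/4-\delta$. Taking $a=e^{T/C}$ and $b=\infty$ shows that the amplitude needed for the fixed-horizon conclusion is exponential in $T$ on a single fixed problem.

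This is an exponential separation from SGD within one problem class. After adding constants and rescaling, the losses of an isotropic problem meet the requirements for a standard problem, and Adam and LoRA-Muon are unaffected by these operations. On the bounded region visited by the runs, a constant multiple of $\mathcal L$ agrees with a $1$-Lipschitz function.

## 5 Conclusion

On smooth convex problems, amplitude transfer for small-step SGD extends to $o(a^{4/3})$ steps and no further in the worst case. For idealized Adam and LoRA-Muon, the logarithmic horizon is already optimal over fixed minibatch orders. Strong convexity, a perfectly conditioned average loss, nondegenerate denominators, and small geometric change are together insufficient to extend it. A longer guarantee needs a further assumption, for example on the minibatch order or on how the noise varies between minibatches.

## A Related Work

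**Learning-rate transfer.** The amplitude family, its coordinates, and the transfer rule are due to Anonymous (2027). For transfer across width, Hayou (2026) proves convergence of optimal learning rates in linear networks, and Ghosh et al. (2025) relate convergence rates to tuning cost. Sakai & Imaizumi (2026) and Wen et al. (2026) reach horizons polynomial in width for gradient methods on linear models. Our lower bounds concern amplitude and include normalized optimizers.

**Lazy training.** Here $a^2$ plays the role of the output scale of Chizat et al. (2019), whose bound for general losses is exponential in time. For square-loss gradient flow, Boix-Adserà & Littwin (2023) prove a tight bound on the *training* outputs that is linear in time. On the way, they derive a $T^{3/2}$ estimate from a $\sqrt T$ bound on parameter movement. Theorem 1(a) combines that idea with the stability argument of Hardt et al. (2016). Theorem 1(b) shows that the exponent $3/2$ is necessary for a separate evaluation loss, even when only the cost of transfer is measured.

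**Instability and simulation.** Periodic gradients of unequal size underlie the nonconvergence examples of Reddi et al. (2018) and Heilman & Mohanty (2026). Dereich & Jentzen (2024) study Adam through an averaged vector field, and Lemma B.1 is an averaging argument of this kind. Attia & Koren (2021) prove exponential instability of Nesterov's method on smooth convex losses. Programming a learning algorithm through its inputs also has precedents (Chatziafratis et al., 2018; Abbe & Sandon, 2020; Andrade et al., 2021). We use such programming as a tool. The additional work is to read the LoRA cross term and to control a whole window of amplitudes and learning rates over a growing horizon.

## B Proofs

| Result | Proof | Dependencies |
|---|---|---|
| Theorem 1 | B.1 | Equation 1 |
| Lemma B.1 (one phase) | B.2 | – |
| Lemma B.2 (one epoch) | B.3 | Lemma B.1 |
| Theorems 2 and 3, Corollary 1 | B.4 | Lemmas B.2 and B.3 |

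### B.1 Proof for Section 3

We use two standard facts about a convex function $\ell$ with $1$-Lipschitz gradient (Nesterov, 2004, Section 2.1). First,

$$\langle\nabla\ell(W)-\nabla\ell(W'),W-W'\rangle\ge\|\nabla\ell(W)-\nabla\ell(W')\|^2 .$$

Second, $\|\nabla\ell\|^2\le2\ell$ if $\ell\ge0$.

*Proof of Theorem 1.* **Movement.** Put $S=\zeta T$ and $U_k=h\beta_k\alpha_k$, and write $g_k=J^\top G_k+e_k$. Equation 1 gives

$$\|J\|^2\le2,\qquad \|U_k\|\le\tfrac h2\|\theta_k\|^2,\qquad \|e_k\|\le h\|\theta_k\|\|G_k\|,\qquad \langle e_k,\theta_k\rangle=2\langle G_k,U_k\rangle .$$

Suppose $h\|\theta_k\|^2\le1$. Since $h\le1$, we have $\|g_k\|^2\le6\|G_k\|^2$. Convexity gives $\langle G_k,W_k\rangle\ge\ell_k(W_k)-1\ge\frac12\|G_k\|^2-1$, so

$$\langle g_k,\theta_k\rangle=\langle G_k,W_k+U_k\rangle\ge\tfrac14\|G_k\|^2-\tfrac54 .$$

For $\zeta\le1/24$ it follows that

$$\|\theta_{k+1}\|^2\le\|\theta_k\|^2-\tfrac\zeta4\|G_k\|^2+\tfrac52\zeta .$$

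Because $\frac52hS\le1$, induction maintains the supposition. Hence, for $k\le T$,

$$\|\theta_k\|^2\le\tfrac52S,\qquad \|U_k\|\le\tfrac54hS,\qquad \zeta\sum_{i<T}\|G_i\|^2\le10S. \tag{2}$$

Cauchy–Schwarz then gives $\zeta\sum_{i<T}\|e_i\|\le5hS^{3/2}$.

**Comparison.** Let $\Delta\theta_k$ and $\Delta G_k$ be the differences from the tangent run. Since $J\Delta\theta_k=W_k-W_k^\infty-U_k$,

$$\langle\Delta G_k,J\Delta\theta_k\rangle\ge\tfrac12\|\Delta G_k\|^2-\tfrac12\|U_k\|^2 .$$

Expanding $\|\Delta\theta_k-\zeta J^\top\Delta G_k\|^2$ therefore yields

$$\|\Delta\theta_{k+1}\|\le\big(\|\Delta\theta_k\|^2+\zeta\|U_k\|^2\big)^{1/2}+\zeta\|e_k\| .$$

By induction,

$$\|\Delta\theta_k\|\le\Big(\zeta\sum_{i<k}\|U_i\|^2\Big)^{1/2}+\zeta\sum_{i<k}\|e_i\|\le7hS^{3/2}. \tag{3}$$

Thus $\|W_T-W_T^\infty\|\le10hS^{3/2}+2hS\le hT^{3/2}$. The curves at $a$ and $b\ge a$ differ by at most twice this amount, which proves (a).

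**Lower bound.** Take $d=r+1$ and use, at every step,

$$\ell(W)=\tfrac12\big(W_{d1}/\sqrt T-1\big)^2+\tfrac12(W_{dd}-1)^2 .$$

The gradient is supported on row $d$, so the first $r$ rows of $\beta$ stay zero. Hence $W_{1d}=\alpha_{1d}$, and

$$\alpha_{1d}^+=\alpha_{1d}+\zeta h\,\beta_{d1}(1-W_{dd}).$$

In the tangent model, $\beta_{d1}=\sqrt T\,(1-(1-\zeta/T)^k)$ at step $k$. By Equations 2 and 3, the true value differs by at most $hT^{3/2}$, and $|W_{dd}|\le hT$. Summing gives the final value

$$W_{1d}=hT^{3/2}\big(\varphi(\zeta)+O(hT)\big),\qquad \varphi(\zeta)=\zeta-1+(1-\zeta/T)^T,$$

with an absolute implied constant. For $T\ge2$ we have $(1-\zeta/T)^T\ge(1-\zeta/2)^2$, so $\varphi(1/24)\ge\varphi_0:=1/2304$.

Measure $W_{1d}$ in units of $T^{3/2}/a^2$. Its final value is $\varphi+O(c_0)$ at amplitude $a$ and $\varphi/4+O(c_0)$ at amplitude $2a$. Both vanish at $\zeta=0$. Take the evaluation loss

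$$\big|W_{1d}-\varphi_0T^{3/2}/(8a^2)\big| .$$

For small $c_0$, both loss curves attain zero by continuity. At any zero of the first curve, the second run ends at $\varphi_0/32+O(c_0)$ units. Its excess loss is at least $\varphi_0/16$ units, which proves (b). □

### B.2 Freezing a Factor with Gradient Noise

From now on, the optimizer is Adam or LoRA-Muon. Write $V=J\theta$, and let $z$ collect the buffers. In the tangent model, the pair $(V,z)$ obeys a closed recursion. Put $q_i=(1-b_i)/(1+b_i)$.

Let $d=3r+d_x+1$. Divide the indices after the first $r$ into $d_x+1$ *register indices* and two spare sets $\mathcal I_0,\mathcal I_1$ of size $r$. A *probe* with levels $\sigma_B,\sigma_A\ge1$ and parity $i\in\{0,1\}$ is the following matrix $\Pi\in T_0$.

- For Adam, all entries of its blocks $L$, $R$, and $C$ equal $\sigma_B$, $\sigma_A$, and $1$, respectively. A buffer is *admissible* if $v\ge0$. Set $c_{\mathcal O}=1-q_1q_2>0$.
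- For LoRA-Muon, $\Pi$ equals $\sigma_BI_r$ on rows $\mathcal I_i$ of $L$ and $\sigma_AI_r$ on columns $\mathcal I_i$ of $R$, and vanishes elsewhere. A buffer is *admissible* if the two corresponding blocks of $m$ have norm at most $q_1(1-b_1)/4$. Set $c_{\mathcal O}=1/(2q_1)$.

A *phase* consists of an even number $P$ of tangent-model steps with losses and learning rate

$$\mu f(V,\nu)+(-1)^k\langle\Pi,V\rangle,\qquad \zeta=\tau Z,\qquad Z=\frac1{\mu P}.$$

Here $\nu$ is a parameter, $f$ is smooth, and its gradient $\nabla f$ in $V\in T_0$ is Lipschitz in $V$.

**Lemma B.1** (One phase)**.** *There are a symmetric positive semidefinite operator $D$ on $T_0$ and a buffer $z^\circ$, determined by the optimizer and the probe, with the following properties.*

1. *$D$ multiplies the register rows of $L$ by $c_{\mathcal O}/\sigma_B$ and the register columns of $R$ by $c_{\mathcal O}/\sigma_A$. Its kernel is supported on rows and columns $\mathcal I_i$.*
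2. *$z^\circ$ lies in the interior of the admissible set for the opposite parity.*
3. *Let $(V_0,z_0,\nu)$ range over a compact set with $z_0$ admissible, and let $V(\cdot)$ solve $\dot V=-D\nabla f$ from $V_0$. Given any accuracy, take $\mu$ small enough and then $P$ large enough. Then $V_k$ is within that accuracy of $V(\tau k/P)$. Also, $(V_P,z_P)$ is within that accuracy of $(V(\tau),z^\circ)$ in $C^1$, as a function of $(V_0,z_0,\nu)$. The denominators are bounded away from zero. All of this is uniform in $\tau\in[0,1]$ and in the step at which the phase starts.*

*Proof.* Cut off $f$ outside a ball containing a unit neighborhood of all the flow lines, so that its derivatives are bounded. The conclusion will show that the cutoff is never reached.

**Denominators.** For Adam and small $\mu$, every gradient entry has modulus at least $1/2$, so $v^+\ge(1-b_2)/4$. For LoRA-Muon, a probed block of $m$ with level $\sigma$ equals, after step $k$,

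$$q_1\sigma\big((-1)^k+b_1^{k+1}\big)I_r+b_1^{k+1}(\text{initial block})+O(\mu).$$

Its smallest singular value is at least $q_1(1-b_1)/2$ for small $\mu$. The same bound then holds for the momentum matrix containing it. The buffers are bounded, so we may treat $\psi$, without bias correction, as a smooth function of $z$ with bounded derivatives.

**Averaging.** Fix $\mu$, so that $PZ$ is fixed. For some $\bar b\in(0,1)$, the recursion has the form

$$z_{k+1}=\mathsf Bz_k+\chi_k(V_k,\nu),\qquad V_{k+1}=V_k-\tau Z\big(1+O(\bar b^k)\big)J\psi(z_{k+1}).$$

Here $\|\mathsf B\|\le\bar b$, the smooth maps $\chi_k$ have period two in $k$, and the scalar factor is the bias correction.

Let $\|\cdot\|_1$ denote the $C^1$ norm in $(V_0,z_0,\nu)$. Summing the geometric series shows that $\|z_{k+1}\|_1$, and hence $\|V_{k+1}-V_k\|_1/Z$, is $O(1+\max_{j\le k}\|V_j\|_1)$. Grönwall's inequality bounds these norms for $k\le P$, independently of $P$. Thus $\|V_{k+1}-V_k\|_1=O(Z)$.

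The periodic buffer at a frozen $V$ is $z_k^*(V)=\sum_{j\ge1}\mathsf B^{j-1}\chi_{k-j}(V,\nu)$. The error $e_k=z_k-z_k^*(V_k)$ satisfies

$$e_{k+1}=\mathsf Be_k+z_{k+1}^*(V_k)-z_{k+1}^*(V_{k+1}),$$

so $\|e_k\|_1=O(\bar b^k+Z)$. Let $\Gamma(G)$ be the two-step average of $J\psi$ along the periodic buffer generated by the gradients $G\pm\Pi$. Then, in $C^1$,

$$V_{k+2}=V_k-2\tau Z\,\Gamma\big(\mu\nabla f(V_k,\nu)\big)+O(Z^2+Z\bar b^k).$$

This is Euler's method with step $2\tau/P$ for $\dot V=-\mu^{-1}\Gamma(\mu\nabla f)$, and its derivative is Euler's method for the variational equation. The remainders sum to $O(Z)$. By Grönwall's inequality, the iterates converge in $C^1$ to this flow as $P\to\infty$.

**The averaged field.** For Adam, consider a factor entry with probe value $\sigma$ and constant gradient part $g$. Its periodic buffers are $m=g\pm q_1\sigma$ and $v=\sigma^2+g^2\pm2q_2\sigma g$. Hence

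$$m/\sqrt v=\pm q_1+(1-q_1q_2)g/\sigma+O(g^2).$$

For LoRA-Muon, write the probe on $B$ as $\sigma U$ with $U^\top U=I_r$. Expanding $M(M^\top M)^{-1/2}$ gives

$$\tfrac12\operatorname{msign}(g\pm q_1\sigma U)=\pm\tfrac12U+\frac{g-U\operatorname{sym}(U^\top g)}{2q_1\sigma}+O(\|g\|^2),$$

where $\operatorname{sym}$ is the symmetric part. The numerator is an orthogonal projection of $g$ that changes only the probed block. The calculation for $A$ is its transpose. In both cases, a core entry receives the sum of the two factor contributions.

Thus $\Gamma$ is smooth near $0$, $\Gamma(0)=0$, and $D=\Gamma'(0)$ has property 1. As $\mu\to0$, the field $\mu^{-1}\Gamma(\mu\nabla f)$ tends to $D\nabla f$ in $C^1$, so the flows converge in $C^1$. Also $z_P^*=z^\circ+O(\mu)$ in $C^1$, where $z^\circ$ is the periodic buffer of the probe alone. For Adam, its second moments are positive. For LoRA-Muon, it vanishes on the other spare set. This proves properties 2 and 3. □

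### B.3 Programming One Epoch

The first column of $L$, restricted to the register indices, is denoted $(x,t)\in\mathbb R^{d_x}\times\mathbb R$. The corresponding part of the first row of $R$ is $(x',o)$. These are the *registers*. All other entries of $V$ form the *idle vector* $\omega$. We write the state as $Y=(V,z)=(x,y)$, where $y=(t,x',o,\omega,z)$, and set $\|Y\|=\|x\|+\|y\|$.

**Lemma B.2** (One epoch)**.** *Let $F:\mathbb R^{d_x}\times\mathbb R\to\mathbb R^{d_x}$ be smooth and bounded, with bounded derivatives. Fix $x^*\in\mathbb R^{d_x}$, $\kappa>1$, and $0<\rho\le1/(4\kappa)$. There exist:*

- *constants $K,Z,C_0$ and isotropic problems $\mathcal P(w_1,w_2)$ of period $K$, where $w_1,w_2\in\mathbb R^{d_x}$ enter only as coefficients of linear terms;*
- *a compact convex set $\Omega\ni0$ of states and a ball $\mathcal B$ about $0$ of parameters $\nu=(\nu_1,\nu_2)\in\mathbb R^{2d_x}$;*
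- *maps $\mathcal E_n:\Omega\times\mathcal B\to\Omega$ for each $n\ge0$ and $\tau\in[1/\kappa,1]$.*

*They have the following properties, uniformly in $n$ and $\tau$.*

*(i) Write $\mathcal E_n(Y,\nu)=(x^+,y^+)$. The function $x^+-F(x,\tau)-\nu_1-\nu_2$ has norm at most $\rho$. It is $\rho$-Lipschitz for the distance $\operatorname{dist}=\|Y-\tilde Y\|+\|\nu-\tilde\nu\|$. Moreover, $\|y^+-\tilde y^+\|\le\|y-\tilde y\|+\rho\operatorname{dist}$.*

*(ii) Let $a\le\infty$ be large and suppose $\nu=(hw_1,w_2)\in\mathcal B$. Let $Y_n$ be the state of LoRA on $\mathcal P(w_1,w_2)$ after $n$ epochs with $\zeta=\tau Z$. For $n\le\sqrt a$, we have $Y_n\in\Omega$ and*

$$\|Y_{n+1}-\mathcal E_n(Y_n,\nu)\|\le C_0h(n+1)^2,\qquad \big|\mathcal L(W_{nK})-\tfrac12\|x_n-x^*\|^2\big|\le\rho .$$

*During these epochs, $W$ is bounded, $W-V=O(h(n+1)^2)$, $N=O(h)$, and the denominators are bounded away from zero.*

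*(iii) An epoch started from $Y$ depends on $F$ only through its values within distance $\rho$ of $(x,\tau)$. Finitely many maps $F$ can share all constants of the construction.*

*(iv) Let a permutation $\pi$ of the coordinates of $x$ act on states by permuting the corresponding rows and columns. Suppose $\pi x^*=x^*$, and $F(\pi\,\cdot,\cdot)=\pi F$ within distance $\rho$ of $(x,\tau)$. Then $\pi\Omega=\Omega$ and $\mathcal E_n(\pi Y,\pi\nu)=\pi\mathcal E_n(Y,\nu)$.*

*(v) Properties (i) and (ii) persist, with new maps $\mathcal E_n$, under perturbations of the twelve losses that are sufficiently small in $C^2$ on a fixed ball.*

*Proof.* **Losses.** Let $W^*$ contain $x^*$ in the position of $x$ and zeros elsewhere. Multiply $F$ by a cutoff in $t$ that vanishes for $t\le1/(2\kappa)$ and equals $1$ for $t\ge3/(4\kappa)$. Let $H$ be smooth and convex, with bounded derivatives and $H(u)=u^2/2$ for $|u|\le\sup\|F\|+2$. Let $x''$ be the entries of $N$ in the rows of $x$ and the column of $o$.

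Reading these symbols as entries of $W$, define $f_1,\dots,f_5$ by the table. Phase $j$ uses a probe $\Pi_j$ of parity $j\bmod2$ with the listed levels, where $\sigma\ge1$.

| $j$ | $(\sigma_B,\sigma_A)$ | $f_j-\mathcal L/\sigma$ | Intended effect |
|---|---|---|---|
| 1 | $(1,\sigma)$ | $\frac\gamma2t^2$ | $t\leftarrow0$ |
| 2 | $(1,\sigma)$ | $-t/c_{\mathcal O}$ | $t\leftarrow t+\tau$ |
| 3 | $(\sigma,1)$ | $\gamma\sum_iH(x_i'-F_i(x,t))+\frac\gamma2(o-1)^2+\gamma'(\lVert x\rVert^2+t^2)$ | $(x',o)\leftarrow(F(x,t),1)$ |
| 4 | $(1,\sigma)$ | $\frac\gamma2(\lVert x-x'\rVert^2+t^2)-\gamma\langle w_1,x''\rangle-\gamma\langle w_2,x\rangle$ | $(x,t)\leftarrow(x'+o\nu_1+\nu_2,0)$ |
| 5 | $(\sigma,1)$ | $\frac\gamma2(\lVert x'\rVert^2+o^2)$ | $(x',o)\leftarrow0$ |

Phase 6 has levels $(\sigma,\sigma)$ and loss $f_6=\gamma''\mathcal L-\sum_{j\le5}f_j$.

The Hessian of $H(x_i'-F_i)$ is a positive semidefinite term minus $H'\nabla^2F_i$. The latter is bounded and acts only on $(x,t)$. Given $\gamma$, we can therefore choose $\gamma'$ and then $\gamma''$, independently of $\sigma,w_1,w_2$, so that every $f_j$ is strongly convex. Define

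$$\ell_j^\pm=\frac6{\gamma''}\big(f_j\pm\mu^{-1}\langle\Pi_j,W\rangle\big),\qquad K=6P .$$

These losses average to $\mathcal L$. The six Hessians are positive and sum to $6$ times the identity, so the problem is isotropic. Both optimizers are invariant under a common positive rescaling of the losses. We may thus analyze $\mu f_j\pm\langle\Pi_j,W\rangle$.

**The epoch maps.** At amplitude $a$, we have exactly $N=hLR$, where $L$ and $R$ are the blocks of $V$. Hence

$$\langle w_1,x''\rangle=\langle\nu_1,x\rangle\,o+(\text{a quadratic form in }\omega\text{, linear in }\nu_1),\qquad \nu_1=hw_1. \tag{4}$$

Let $\mathcal E_n$ be epoch $n$ of the tangent model, with $\langle w_1,x''\rangle$ replaced by the right side of Equation 4 and $w_2$ replaced by $\nu_2$. We first study the composition of its six flows from Lemma B.1. In these flows, the registers and the idle vector evolve separately.

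**Registers.** Let $\|x\|\le\sup\|F\|+1$, $\|(t,x',o)\|\le\rho$, and $\|\nu\|\le1/4$. The register equations depend smoothly on $1/\sigma$. At $1/\sigma=0$, registers with level $\sigma$ do not move, so $\gamma'$ and $\gamma''$ play no role. Phase 2 has exactly its intended effect, and phase 6 has none. Each other phase moves its registers toward the values in the table, leaving a fraction $e^{-c_{\mathcal O}\gamma\tau}$ of the initial difference.

As $\gamma\to\infty$, the composition therefore converges in $C^1$, uniformly for $\tau\in[1/\kappa,1]$, to

$$(x,t,x',o)\mapsto\big(F(x,\tau)+\nu_1+\nu_2,\,0,\,0,\,0\big).$$

Choose $\gamma$, then $\gamma',\gamma''$, and then $\sigma$, so that the $C^1$ error is below $\rho/4$. The same choices can keep $(x,t)$ within $\rho/4$ of $(x_{\rm start},\tau)$ during phase 3, and keep $|t|\le\rho/4$ during phase 6.

**Idle entries.** The flows act linearly on $\omega$, by a matrix $\mathsf S(\tau,\nu)$. At $\nu=0$, it is a product of factors $e^{-\tau k_jD_j}$ with $k_j>0$. Each factor is a weak contraction and preserves the norm only on $\ker D_j$, which it fixes. Since $\ker D_1\cap\ker D_2=\{0\}$, we have $\|\mathsf S(\tau,0)\|<1$.

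By compactness, $\|\mathsf S\|$ stays uniformly below $1$ on a small ball $\mathcal B$ of radius at most $1/4$. Choose $\rho'\le\rho$ so that $\mathsf S\omega$ is $\rho/4$-Lipschitz in $\nu$ whenever $\|\omega\|\le\rho'$.

**Discretization.** Define $\Omega$ by the register bounds above, $\|\omega\|\le\rho'$, and the requirement that $z$ be admissible for phase 1 with $\|z\|\le\|z_6^\circ\|+1$. The composed flow, together with the final buffer $z_6^\circ$, maps $\Omega$ into a compact subset of its interior. It satisfies (i) with $\rho/2$ in place of $\rho$.

Apply Lemma B.1 to the six phases, choosing $\mu$ and then $P$. This proves (i) with slack and keeps the images of all $\mathcal E_n$ a fixed distance from the boundary of $\Omega$. Increasing $P$ makes $Z$ arbitrarily small.

**Finite amplitude.** We prove (ii) by induction on $n$. The steps are bounded, so $\|\theta\|=O(n+1)$ during epoch $n$. Hence $W-V=h\beta\alpha=O(h(n+1)^2)$.

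By Equation 4, the model defining $\mathcal E_n$ reproduces the gradient of the $w_1$ term exactly. All other gradient terms, and the Gram matrices, differ from their model values at the same $V$ by $O(h(n+1)^2)$. The constant is independent of $w_1$. The model's step maps are uniformly Lipschitz on a fixed neighborhood of its trajectories, and an epoch has $K$ steps. This gives the error $C_0h(n+1)^2$.

For $n\le\sqrt a$, this error is at most $4C_0/a$. The run thus stays in that neighborhood, and $Y_{n+1}\in\Omega$. Finally, $N=hLR=O(h)$, and $\mathcal L(V)$ is within $\rho^2$ of $\frac12\|x-x^*\|^2$ on $\Omega$.

**Remaining properties.** The map $F$ occurs only in $f_3$ and $f_6$. In phase 3 it is evaluated within $\rho$ of $(x,\tau)$, and in phase 6 the cutoff removes it. Every choice above required only that a constant be sufficiently large or small. This proves (iii).

Under the hypotheses of (iv), the probes and $\Omega$ are invariant under $\pi$. Each $f_j$ is invariant under $(V,\nu)\mapsto(\pi V,\pi\nu)$ near the points visited in phase $j$. Both optimizers commute with $\pi$, which proves (iv).

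A small $C^2$ perturbation of the losses changes the $K$ step maps slightly in $C^1$, uniformly in $n$. The slack preserves (i) and the invariance of $\Omega$. The proof of (ii) then applies with a uniform $C_0$, which gives (v). □

### B.4 Proofs for Section 4

**Lemma B.3** (Separation)**.** *Let $\lambda\ge16$, $s>0$, $\Delta_0=\Delta_0'=0$, and $\Delta_k'\ge0$. Suppose that, for $k<n$,*

$$|\Delta_{k+1}-\lambda\Delta_k-s|\le e_k,\qquad \Delta_{k+1}'\le\Delta_k'+e_k,\qquad e_k:=\tfrac12(|\Delta_k|+\Delta_k')+\tfrac s8(k+1)^2 .$$

*Then $\Delta_k\ge\frac s2(\lambda/2)^{k-1}$ and $\Delta_k'\le\Delta_k$ for $1\le k\le n$.*

*Proof.* We have $\Delta_1\ge7s/8$ and $\Delta_1'\le s/8$. If the claim holds at $k$, then $\frac s8(k+1)^2\le\frac s28^{k-1}\le\Delta_k$, so $e_k\le2\Delta_k$. Thus $\Delta_{k+1}\ge(\lambda-2)\Delta_k$ and $\Delta_{k+1}'\le3\Delta_k$, which closes the induction. □

*Proof of Theorem 2.* **The program.** Choose a smooth bounded $g\ge0$ on $[1,\kappa]\times\mathbb R$, with bounded derivatives, such that $|g^2/2-\mathcal S|\le\delta/2$ on the domain of $\mathcal S$. Choose $\lambda\ge16$ so large that

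$$(1-\delta)\log(2\lambda)<\log\lambda<(1+\delta)\log(\lambda/2). \tag{5}$$

We will take an integer $Q$ large and then $u_0>0$ small, depending only on $g,\lambda,\kappa,\delta$.

Let $x$ consist of an output coordinate, with unit vector $\mathbf e_0$, and $Q$ pairs of coordinates. Let $\mathbf e_j$ equal $(1,-1)/\sqrt2$ on pair $j$ and zero elsewhere, and put $u_j=\langle\mathbf e_j,x\rangle$ for $1\le j\le Q$. The swap $\pi_j$ of pair $j$ satisfies $x-\pi_jx=2u_j\mathbf e_j$.

Choose smooth nondecreasing functions $\phi$ and $\vartheta$ with bounded derivatives as follows. The function $\phi$ is odd, equals $\lambda u$ for $|u|\le u_0$, and satisfies $|\phi|\le2\lambda u_0$. The function $\vartheta$ equals $0$ for $u\le2u_0$ and $1$ for $u\ge3u_0$. Set $x^*=(2+\sup g)\mathbf e_0$ and

$$\hat c(x)=1+\frac{\kappa-1}Q\sum_{j=1}^Q\vartheta(u_j),\qquad F(x,t)=x^*+g(\hat c(x),t)\,\mathbf e_0+\sum_{j=1}^Q\phi(u_j)\,\mathbf e_j .$$

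Then $F$ commutes with $\pi_j$ wherever $|u_j|\le2u_0$.

Put $c_j=1+(\kappa-1)j/Q$ and $\varsigma=(\kappa-1)/(Q\kappa^3)$. Apply Lemma B.2 with $\rho\le\min\{u_0/2,\ \varsigma/32,\ 1/(4\kappa)\}$. Use the problem $\mathcal P(w_1,w_2)$ and the constant $C_*$ given by

$$M=\frac{16C_0}\varsigma,\qquad w_1=-M\sum_j\mathbf e_j,\qquad w_2=\frac M{a^2}\sum_jc_j^{-2}\mathbf e_j,\qquad C_*=\frac{2K}{\log\lambda}.$$

At amplitude $ca$, we have $\nu=O(a^{-2})$ and

$$\langle\mathbf e_j,\nu_1+\nu_2\rangle=Ma^{-2}(c_j^{-2}-c^{-2}).$$

Write $n=T/K$. For large $a$, properties (i) and (ii) give

$$\|x_{k+1}-F(x_k,\tau)\|\le2\rho\le u_0\qquad(k\le\sqrt a). \tag{6}$$

**Short horizons.** Define $\bar Y_0=0$ and $\bar Y_{k+1}=\mathcal E_k(\bar Y_k,0)$. By (iv), this orbit is fixed by every $\pi_j$, so all its $u_j$ vanish. On the region where all $|u_j|\le u_0$, we have $\hat c=1$, and $F$ is $\lambda$-Lipschitz in $x$. While the run stays in this region,

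$$\|Y_{k+1}-\bar Y_{k+1}\|\le2\lambda\|Y_k-\bar Y_k\|+O\big(a^{-2}(k+1)^2\big).$$

Hence $\|Y_k-\bar Y_k\|=O(a^{-2}(2\lambda)^k)$. By Equation 5, this is $o(1)$ for $kK\le(1-\delta)C_*\log a$, so the run does stay in the region. The same estimate holds for the tangent run, whose parameter is $(0,w_2)$. Together with $W-V=o(1)$, this proves (a).

**Long horizons.** Call $j$ *decisive* if $|c-c_j|\ge(\kappa-1)/(2Q)$. All but at most one index is decisive, and each decisive index satisfies $|c_j^{-2}-c^{-2}|\ge\varsigma$. Fix one, and let $\pm$ be the sign of $c-c_j$.

We compare the run with its mirror image. While $|u_j|\le u_0$, property (iv) shows that $\pi_jY_k$ obeys the recursion in (ii) with parameter $\pi_j\nu$. Set

$$\Delta_k=\pm2u_{j,k},\qquad \Delta_k'=\|y_k-\pi_jy_k\|,\qquad s=2Ma^{-2}|c_j^{-2}-c^{-2}|\ge2M\varsigma a^{-2}.$$

Here $|\Delta_k|=\|x_k-\pi_jx_k\|$ and $\|\nu-\pi_j\nu\|\le4Ma^{-2}$. By (i) and (ii), the two inequalities of Lemma B.3 hold with error

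$$\rho(|\Delta_k|+\Delta_k')+4\rho Ma^{-2}+2C_0a^{-2}(k+1)^2 .$$

This is at most $e_k$, because $4\rho M+2C_0\le M\varsigma/4$. Therefore

$$\pm u_{j,k}\ge\tfrac s4(\lambda/2)^{k-1}$$

for $k\ge1$, up to and including the first exit from $[-u_0,u_0]$.

By Equation 5, this exit occurs by epoch $n-2$ when $T\ge(1+\delta)C_*\log a$ and $a$ is large. By Equation 6, every later epoch has $\pm u_j\ge(\lambda-1)u_0\ge3u_0$. Thus $\vartheta(u_{j,n-1})$ is the indicator of $c>c_j$ for every decisive $j$, and

$$|\hat c(x_{n-1})-c|\le2(\kappa-1)/Q .$$

One more application of Equation 6 gives

$$\|x_n-x^*-g(c,\tau)\mathbf e_0\|\le\frac{2(\kappa-1)\operatorname{Lip}(g)}Q+2\lambda u_0\sqrt Q+u_0 .$$

Taking $Q$ large and then $u_0$ small puts the loss within $\delta/2$ of $g(c,\tau)^2/2$. This proves (b).

**Geometry.** Property (ii) bounds the weights and denominators. Bounded weights give $\xi=O(T/a^2)$. By Equation 6, $\|W\|\ge1$ at the end of every epoch. Since $N=O(a^{-2})$, we obtain $\varepsilon=O(a^{-4})$. □

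*Proof of Corollary 1.* Let $\kappa=2$. Take $\lceil(q+1)/\delta\rceil$ smooth bumps $\chi_i:\mathbb R\to[0,1]$, each attaining $1$, with disjoint compact supports in $(1/2,1)$. Apply the preceding construction, with common constants, to

$$g_0=\sqrt2,\qquad g_i(c,t)=\sqrt2\,\big(1-(c-1)\chi_i(t)\big),$$

and the surfaces $g_i^2/2$. Take $\rho$ smaller than half the distance between any two supports. The family consists of the problems with $i\ge1$. By Theorem 2(b), each has minimum loss at most $\delta$ at amplitude $2a$. Problem $0$ has loss at least $1-\delta$ throughout $I$.

At amplitude $a$, every index is decisive with negative sign, so $u_j\le u_0$ at the start of every epoch. The short-horizon estimate gives the same bound for the permitted pilots. In both cases $\hat c=1$ within distance $\rho$ of $x$, so all the programs agree there. By (iii), these runs are identical on all the problems.

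Any other run with multiplier $\tau$ is identical on problems $i$ and $0$ unless $\tau$ is within $\rho$ of the support of $\chi_i$. This holds for at most one $i$.

Fix the procedure's randomness and execute it on problem $0$. Its $q$ further runs and its answer single out at most $q+1$ indices in this way. For every other $i$, it sees the same observations on problem $i$, returns the same answer, and has loss at least $1-\delta$. These indices form a fraction at least $1-\delta$ of the family. □

*Proof of Theorem 3.* Take $d_x=1$, $x^*=3$, and $u=x-3$. Let $\phi$ be smooth, odd, and nondecreasing, with $\phi(u)=16u$ for $|u|\le1/16$ and $|\phi|\le3/2$. Choose $F$ as in Lemma B.2 so that, for $t\in[1/2,1]$,

$$F(0,t)=3+t-\tfrac34,\qquad F(x,t)=3+\phi(u)\quad\text{when }|u|\le2 .$$

Apply the lemma with $\kappa=2$ and $\rho=\min\{\delta,1/100\}$. Use $\mathcal P(M,0)$ with $M=50C_0$, or any perturbation allowed by (v).

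At both amplitudes, $|x_{k+1}-F(x_k,\tau)|\le2\rho$ for large $a$. Writing $u_k=x_k-3$, we get $|u_k|\le2$ for $k\ge1$. If $|u_k|\ge1/16$ for some $k\ge1$, then all later values have the same sign and modulus at least $0.98$. All later epoch-end losses then exceed $1/4$.

**Each amplitude can be tuned.** Let $n=T/K$. At $\tau=1/2$ and $\tau=1$, the value $u_1$ is within $2\rho$ of $-1/4$ and $1/4$, respectively. So $u_n$ has opposite signs at these endpoints. It is continuous in $\tau$ because the denominators do not vanish. At a zero of $u_n$, the loss is at most $\rho\le\delta$.

**No value works for both.** Suppose both final losses are below $1/4$ for some $\tau$. Then both runs have $|u_k|<1/16$ for $1\le k<n$. Set

$$\Delta_k=x_k^{(a)}-x_k^{(b)},\qquad \Delta_k'=\|y_k^{(a)}-y_k^{(b)}\|,\qquad s=M(a^{-2}-b^{-2})\ge\tfrac34Ma^{-2}.$$

The two values of $F$ differ by $16\Delta_k$ for every $k<n$. This includes $k=0$, where the runs coincide. Moreover,

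$$\rho s+2C_0a^{-2}(k+1)^2\le\tfrac s8(k+1)^2 .$$

By (i) and (ii), Lemma B.3 applies with $\lambda=16$ and gives

$$4\ge\Delta_n\ge\tfrac38Ma^{-2}8^{n-1}.$$

This is impossible for $n\ge\log a$ and large $a$, since $\log8>2$. The theorem follows with $C=K$. □

## C Limitations

All lower bounds are worst-case statements, and they do not conflict with the transfer observed by Anonymous (2027). The Adam and LoRA-Muon examples use long blocks of minibatches and large gradient noise. Their constants are independent of $a$ and $T$ but may be very large. We analyze whole epochs, horizons up to $\sqrt a$, and search intervals bounded away from zero. We do not treat shuffled or full-batch training for these two optimizers, learning-rate schedules, positive stabilizers, rebalancing, or PoLoRA. Theorem 3 shows that good learning rates cannot be shared, but not that they are far apart. That stronger conclusion comes from Theorem 2, whose problems are symmetric and depend on $a$.
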